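# Depth Alone Bounds the Training Length of Softmax Transformers: Representation, Identification, Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

When does fitting a transformer on short sequences fix its behavior on long ones? We answer this question for deep softmax transformers with GELU feedforward layers, real-valued tokens and no normalization layers. Two encoders with $D$ blocks that agree at a single length $L^*\ge 2D+4$ agree at every length. This holds for all weights, widths and numbers of heads, and the linear dependence on $D$ is necessary. Linear attention, by comparison, can require length $3^{D-1}$. For causal decoders, length $(2D)^{O(D)}$ suffices, again for all weights and widths. Both results follow from a normal form that accounts for every exact identity between such transformers. As a consequence, $2p+1$ random short examples determine a model with $p$ parameters, and the training loss controls the error uniformly over all lengths.

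## 1. Introduction

Transformers (Vaswani et al., 2017) are routinely run on sequences longer than any seen in training. Ustaomeroglu and Qu (2025) found a setting in which this is justified: one linear self-attention layer that fits sufficiently varied data of one length is correct at every length. They named softmax attention and stacked layers as the next cases to understand. The theory available for those cases has three limitations:

(i) The extrapolation bounds we know of in real arithmetic cover one or two layers.

(ii) Guarantees for deeper models are asymptotic or rely on rounding. In one standard idealization, no computable bound exists.

(iii) Identifiability theorems for deep attention mostly concern generic weights in a fixed architecture. A trained network may be overparameterized and may have repeated or degenerate heads.

In this work we show that, when tokens vary continuously, the required training length is bounded by a function of depth alone. Our contributions are the following.

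- In Section 3 we give a normal form for encoders and prove that it is unique. This classifies functional equivalence without any genericity assumption.
- In Section 4 we show that the training length for encoders is $\Theta(D)$, and we derive a finite-sample guarantee that is uniform over lengths.
- In Section 5 we prove uniqueness of the normal form for causal decoders, with a training length that again depends only on depth.

**Related Works.**

**Length Generalization.** Ahuja and Mansouri (2024) prove exact extrapolation for restricted attention models. Huang et al. (2025) prove identification in the limit, and Chen et al. (2025) ask for non-asymptotic bounds. Izzo et al. (2025) give such bounds for one and two layers. Over finite alphabets, Yang et al. (2026) show that no computable bound exists for C-RASP and the corresponding transformers. They and Henry et al. (2026) give bounds at fixed precision, which grow with the precision and with the model or alphabet size. Our setting is different, and Proposition 4.6 shows that the difference matters.

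**Identifiability.** Henry et al. (2025) describe the generic symmetries of deep linear attention and conjecture the softmax analogue. Konda (2026a,b) studies identifiability of deep normalized attention and of LLaMA-style decoders. Tran et al. (2026) and Kim and Kim (2026) treat one multi-head layer, and Sarangi et al. (2026) identify attention stacks from finitely many probes. We know of no earlier bound for deep real-valued transformers that holds for all weights and is independent of width.

**Techniques.** Expanding a transformer into products of heads is due to Elhage et al. (2021). Recovering networks from their poles goes back at least to Fefferman (1994), and Kim and Kim (2026) use poles to separate the heads of one layer. Our independence lemma follows the method of Ax (1971) and is related to the work of Singer et al. (1985) on error functions. The path argument in Appendix B adapts the staircase argument for matrix identities. The finite-sample argument is that of Sontag (2002).

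## 2. Preliminaries

**Transformers.** An input is a matrix $X\in\mathbb R^{L\times d}$ with rows $x_1,\dots,x_L$ and columns $x^1,\dots,x^d$. A *feature* assigns a vector in $\mathbb R^L$ to each input, for every $L$. A transformer starts from the features $x^1,\dots,x^d,\mathbf 1$ and applies $D\ge1$ blocks. Each block first adds finitely many features
$$\mathrm{softmax}\Big(\sum_a q^a k^{a\top}\Big)v,$$
where $q^a,k^a,v$ are linear combinations of features from earlier blocks. It then adds finitely many features $\mathrm{GELU}(f)$, where $f$ is a linear combination of the features now available. Outputs are linear combinations of all features.

This covers multiple heads, biases, residual connections and arbitrary widths. In an *encoder* the softmax runs over each full row. In a *decoder*, row $i$ uses only the columns $j\le i$. Additive positional encodings shared by the models being compared can be absorbed into $X$.

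**Activation.** We write
$$\mathrm{GELU}(t)=\frac t2+\psi(t),\qquad \psi(t)=\frac{t}{\sqrt{2\pi}}\int_0^t e^{-z^2/2}\,dz.$$
The function $\psi$ is even. All features are real-analytic.

## 3. Representing Deep Transformers with Interaction Words

One head passes information between pairs of tokens, and a product of $r$ heads passes it along paths with $r$ edges. We use such products as coordinates for encoders.

**Definition 3.1 (Normal Form).** Real vector spaces $\mathcal L$ (local) and $\mathcal G$ (global) are generated recursively as follows. An *expression* is an element of $\mathcal L\oplus\mathcal G$.

- **Atoms.** The symbols $x^a$ are local atoms and $\mathbf 1$ is a global atom. Each expression $f\notin\mathbb R\mathbf 1$ gives an atom $\psi[f]=\psi[-f]$. It is global if $f\in\mathcal G$ and local otherwise.
- **Heads.** Each *score* $s\in(\mathcal L\oplus\mathcal G)\otimes\mathcal L$ gives a head $P[s]$. It is global if $s\in\mathcal G\otimes\mathcal L$ and local otherwise.
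- **Monomials.** A basis of $\mathcal L$ consists of the words of local heads, possibly empty, followed by a local atom. A basis of $\mathcal G$ consists of the global atoms and of the global heads followed by a local monomial.

A score $\sum q^a\otimes k^a$ evaluates to $S=\sum q^ak^{a\top}$, and its head evaluates to $\mathrm{softmax}(S)$. A global expression evaluates to a vector with equal entries. The *depth* of $\psi[f]$ is that of $f$. The depth of $P[s]m$ is one more than the larger of the depths of $s$ and $m$. Input atoms have depth zero, and sums and tensors take the maximum.

Four rules turn each output of a $D$-block encoder into an expression of depth at most $D$, valid at all lengths:

1. Scores are bilinear, and heads are linear in their values.
2. $\mathrm{GELU}(f)=f/2+\psi(f)$, the function $\psi$ is even, and $\psi$ of a constant is a constant.
3. A head fixes a global value.
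4. The global part of a key does not affect the softmax.

The next theorem says that there are no further identities. It is proved in Appendices A and B.

**Theorem 3.2 (Unique Representation).** *If $L\ge 2D+4$, distinct expressions of depth at most $D$ define distinct functions on $\mathbb R^{L\times d}$.*

Two encoders therefore compute the same function exactly when the four rules bring them to the same expression.

**Example (An Identity of Short Sequences).** Let $d=1$ and $P_a=\mathrm{softmax}(a\,xx^\top)$. Define
$$f_n=(P_{2n-1}-I)\sum_{\pi\in S_{2n-2}}\mathrm{sgn}(\pi)\,P_{\pi(1)}\cdots P_{\pi(2n-2)}\,x .$$
At length $L\le n$, the $P_a$ act on $\mathbb R^L/\mathbb R\mathbf 1$, which has dimension at most $n-1$. The Amitsur–Levitzki theorem (1950) states that the alternating sum of products of $2k$ matrices of size at most $k$ is zero. So the sum above maps into $\mathbb R\mathbf 1$, which $P_{2n-1}-I$ annihilates. Hence $f_n$ vanishes at all lengths up to $n$, although it is a nonzero expression of depth $2n-1$.

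## 4. Training and Generalization

**Setup and Notation.** Fix an encoder architecture $f_\theta$ with $D$ blocks and parameters $\theta\in\mathbb R^p$. We train on $N$ sequences of one length $L^*$.

**Assumption 4.1 (Realizability).** The labels are produced by some $f_{\theta^*}$.

**Assumption 4.2 (Data Versatility).** The training sequences are independent draws from a distribution with a density on $\mathbb R^{L^*\times d}$.

The training loss is $\mathcal E(\theta,\theta^*)=\frac1N\sum_b\|f_\theta(X^{(b)})-f_{\theta^*}(X^{(b)})\|^2$. The proofs for this section are in Appendix D.

### 4.1 Length Generalization

**Theorem 4.3 (Length Generalization).** *Let $f,f^*$ be encoders with at most $D$ blocks and arbitrary widths and weights, and let $L^*\ge2D+4$. If they agree on a subset of $\mathbb R^{L^*\times d}$ of positive measure, then they agree on all inputs of all lengths.*

**Theorem 4.4 (Necessary Training Length).** *If $n\le(D+1)/2$, some attention-only encoder with $D$ blocks vanishes at all lengths up to $n$ but not identically. If the softmax is removed, the same holds for every $n<3^{D-1}$.*

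### 4.2 Finite Training Sets

**Corollary 4.5 (Uniform Error Bound).** *Suppose Assumptions 4.1 and 4.2 hold, $L^*\ge2D+4$ and $N\ge2p+1$. Almost surely, the following hold for all pairs $\theta,\theta^*$ at once.*

*(a) If $\mathcal E(\theta,\theta^*)=0$, then $f_\theta=f_{\theta^*}$ at all lengths.*

*(b) For each $\rho>0$ there are $c,\alpha>0$ such that, whenever $\|\theta\|,\|\theta^*\|\le\rho$,*
$$\sup_{L}\ \sup_{X\in[-\rho,\rho]^{L\times d}}\|f_\theta(X)-f_{\theta^*}(X)\|_\infty\le c\,\mathcal E(\theta,\theta^*)^\alpha .$$

### 4.3 Discussion

Any optimizer that keeps the weights bounded and drives the training loss to zero thus converges to the target uniformly over all lengths, on bounded tokens. We do not prove that a particular optimizer does so. The constants $c,\alpha$ depend on the architecture, the sample and $\rho$, and we do not estimate them.

The hypotheses on the activation and the tokens cannot simply be dropped.

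**Proposition 4.6 (Limits of a Depth-Only Bound).** *For every $n$, each of the following classes contains a model that vanishes at all lengths up to $n$ but not identically: (a) two-block encoders with ReLU in place of GELU; (b) one-block GELU encoders restricted to tokens in $\{0,1\}$.*

## 5. Extension to Causal Attention

Under a causal mask, a head that ignores its query no longer returns equal entries. We therefore modify Definition 3.1 by taking $\mathcal G=\mathbb R\mathbf 1$ and treating every head as local. The four rules still apply. The *height* of an expression is defined like its depth, except that $\psi$ also adds one. A $D$-block decoder has height at most $2D$.

**Theorem 5.1 (Length Generalization for Decoders).** *There is $\Lambda(D)=(2D)^{O(D)}$ with the following properties.*

*(a) At any position $i\ge\Lambda(D)$, distinct causal expressions of height at most $2D$ define distinct functions.*

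*(b) Let two decoders have at most $D$ blocks and arbitrary widths and weights. If their last outputs agree on a set of positive measure at one length $L^*\ge\Lambda(D)$, then they agree everywhere. Corollary 4.5 holds for decoders with this threshold.*

*(c) Agreement at all lengths up to $D$ is not sufficient.*

The proof is in Appendix C. It needs a separate argument because the mask removes the permutation symmetry, and because a feature at position $i$ can equal a different feature at position $i-1$.

## 6. Conclusion

For normalization-free softmax transformers with GELU layers and continuous tokens, depth alone bounds the training length needed for exact length generalization. For encoders we determine this length up to a constant factor. For decoders our bounds are $D+1$ and $(2D)^{O(D)}$, and closing that gap is open. Normalization layers, gated units and relative positional encodings are not covered.

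## Appendix A. Algebraic Independence

A *program* is a finite list of real-analytic functions on a Euclidean space. Each entry is a coordinate, a constant, or the result of applying to earlier entries a ring operation, a division by a nowhere-zero entry, $\exp$ or $\psi$.

Let $\Gamma$ be the additive group generated, modulo constants, by the arguments of $\exp$ and by $-f^2/2$ for the arguments $f$ of $\psi$. It is free of finite rank; let $(u_a)$ be a basis. Put $y^\gamma=\exp(\gamma-\gamma(0))$. Let $(f_b)$ list the nonconstant arguments of $\psi$, once each up to sign.

**Lemma A.1 (Independence).** *The coordinates, the $y^{u_a}$ and the $\psi(f_b)$ are algebraically independent over $\mathbb C$.*

We use Proposition 4 of Rosenlicht (1976). If $\mathbb K\supset\mathbb C$ is a field, $c_t\in\mathbb C$ are linearly independent over $\mathbb Q$, and $\sum c_t\,dY_t/Y_t=dv$ in the module of differentials $\Omega_{\mathbb K/\mathbb C}$, then every $Y_t$ lies in $\mathbb C$.

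*Proof.* Put $G_b=\int_0^{f_b}e^{-z^2/2}dz$ and $w_b=e^{-f_b^2/2}$. Let $\mathbb K$ be the field generated by the listed functions. By induction along the program, it contains every entry and every $G_b$, and it is closed under the partial derivatives $\partial_i$. In $\Omega_{\mathbb K/\mathbb C}$ define
$$\omega_\gamma=dy^\gamma/y^\gamma-d\gamma,\qquad \omega^b=\omega_{-f_b^2/2},\qquad \eta_b=dG_b-w_b\,df_b .$$
These forms vanish on every $\partial_i$. It suffices to show that the $\omega_{u_a}$ and $\eta_b$ are linearly independent. Together with the differentials of the coordinates, they then show that the transcendence degree equals the number of generators.

The Lie derivative $\mathfrak L_i(p\,dq)=(\partial_ip)\,dq+p\,d(\partial_iq)$ satisfies
$$\mathfrak L_i\omega_\gamma=0,\qquad \mathfrak L_i\eta_b=(\partial_iG_b)\,\omega^b .$$

**Step 1.** Take a relation among the $\omega_{u_a}$ with minimal support and one coefficient equal to 1. Applying the $\mathfrak L_i$ shows that its coefficients are constant. Write them as integer combinations of $\mathbb Q$-independent numbers. Rosenlicht's result then makes some $y^\gamma$ with $\gamma\ne0$ constant, which is false. So the $\omega_{u_a}$ are independent. Call their span $W$.

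**Step 2.** Suppose the $\eta_b$ are dependent modulo $W$, and take a relation with minimal support. As before, its coefficients may be taken constant:
$$\sum_b c_b\eta_b=\sum_a r_a\omega_{u_a},\qquad c_b\in\mathbb C^* .$$
Write $\omega^b=\sum_an_{ba}\omega_{u_a}$. Applying the $\mathfrak L_i$ gives $r_a=\sum_bc_bn_{ba}G_b+\text{const}$. Hence $\sum_b c_b(\eta_b-G_b\omega^b)$ is closed. Its exterior derivative is $-\sum_bc_b\,\eta_b\wedge\omega^b$.

By Cartan's lemma, $\sum_bc_bn_{ba}\eta_b\in W$ for every $a$. Minimality forces $n_{ba}$ to be independent of $b$. So the $f_b^2$ in the relation differ by constants.

Let $f=f_1$ be one of these arguments, and write $w_b=\kappa_bw_1$. Put $G=\sum c_bG_b$ and $F=\sum c_b\kappa_bf_b$. The form $\sum c_b\eta_b$ is a multiple of $\omega^1$, so
$$dG-w_1\,dF=(G+c)\,\omega^1$$
for a constant $c$. Then $H=(G+c)/w_1$ satisfies $dH=dF+fH\,df$. Since $F$ is algebraic over $\mathbb C(f)$, so is $H$.

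Take the normalized trace to $\mathbb C(f)$. For $b\ne1$, the function $f_b$ is a square root of $f^2+\beta_b$ with $\beta_b\ne0$, so it has trace zero. We obtain a rational function $H_0$ with $H_0'-fH_0=c_1\ne0$. Such a function can have no pole, and no polynomial satisfies this equation. This is a contradiction. ∎

## Appendix B. Proof of Theorem 3.2: Unique Representation

Fix a length $n\ge2D+4$. Let $\mathcal T$ be the complex span of the matrices $(e_i-e_{i'})(e_j-e_{j'})^\top$ with $i,i',j,j'$ distinct.

**Lemma B.1 (Path Extraction).** *For $h$ in a finite set, let $S^h$ be a real $n\times n$ matrix and let $a_h\ne0$ and $b_h$ be real. Assume that if $h\ne h'$ and $a_h=a_{h'}$, then $S^h-S^{h'}=\mathbf 1c^\top$ for some $c$ with distinct entries. For $T\in\mathcal T$ put*
$$P^h=\mathrm{softmax}(S^h+a_hT+b_hT^\top).$$
*Consider the vectors $P^{h_1}\cdots P^{h_r}g$, where $g$ ranges over finitely many vectors of indeterminates.*

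*Let $k\in\{1,2\}$ and $n\ge R+k+4$. Suppose a constant-coefficient combination of unordered products of $k$ entries of these vectors vanishes identically, and each product contains at most $R$ heads. Then every product with exactly $R$ heads and distinct row indices has coefficient zero.*

*Proof.* **Step 1: Paths.** Fix such a product. Choose $k$ disjoint directed paths in $\{1,\dots,n\}$ that start at its row indices and have one edge for each head in the corresponding word. Let $I$ be their vertex set and $V$ their set of $R$ nonterminal vertices. Label each $v\in V$ by its head $h(v)$, in word order.

Choose four more indices $Y=\{z_0,z_1,z_2,z_3\}$ and set
$$T=\sum_{i\ne j\in I}t_{ij}(e_i-e_{z_0})(e_j-e_{z_1})^\top+\sum_{v\in V}(e_v-e_{z_0})\big(\sigma_v(e_{z_1}-e_{z_3})+\rho_v(e_{z_2}-e_{z_3})\big)^\top+T_Y ,$$
where $T_Y\in\mathcal T$ is supported on $Y\times Y$. Fix arbitrary real $t_{ij}$.

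**Step 2: One pole in each row of $V$.** The denominator of row $v\in V$ of $P^h$ is
$$Z^h_v=A+B_1e^{a_h\sigma_v}+B_2e^{a_h\rho_v}+B_3e^{-a_h(\sigma_v+\rho_v)} ,$$
with positive coefficients that depend on $h$ and $v$. Distinct heads with equal $a_h$ have different ratios $B_1/B_2$.

We claim that $Z^{h(v)}_v$ has a zero, simple in $\sigma_v$, that no other head shares. After changing the signs of both variables, assume $a_{h(v)}>0$. Put $\sigma_v=\rho+\delta$ and $\rho_v=\rho$, with $\delta$ bounded and $\rho\to+\infty$. If $a_h<0$, the last term dominates and there is no zero. If $a_h>0$, then
$$e^{-a_h\rho}Z_v^h=B_1e^{a_h\delta}+B_2+Ae^{-a_h\rho}+O(e^{-3a_h\rho}).$$
Its bounded zeros are simple and have the form $\delta_0+(\kappa+o(1))e^{-a_h\rho}$, where $B_1e^{a_h\delta_0}+B_2=0$ and $\kappa\ne0$. Follow one such zero for $h(v)$. Another head with the same $a_h$ has different limits $\delta_0$. A head with a different $a_h$ can approach the same limit only at a different rate. This proves the claim.

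Fix these zeros for all $v\in V$. Each denominator in a row $z\in Y$ is a nonzero entire function of $T_Y$, because $a_h\ne0$ lets us change two entries of that row in opposite directions. Choose $T_Y$ so that all of them are nonzero. The rows outside $V\cup Y$ have real scores and hence positive denominators.

**Step 3: Residues.** Expand the identity as a sum over walks. Extract the coefficient of the product of the $k$ indeterminates at the terminal vertices. Then take the residue in every $\sigma_v$.

A term survives only if it contains a factor from row $v$ of $P^{h(v)}$ for every $v\in V$. It then has no other attention factor. Its walks therefore form a system $\mathfrak s$ of disjoint paths that covers $I$ and has the prescribed terminal vertices. Each such system comes from exactly one product; call its coefficient $c_{\mathfrak s}$. After dividing by a common nonzero factor, we get
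$$\sum_{\mathfrak s}c_{\mathfrak s}\prod_{(i,j)\in\mathfrak s}\exp\big(S^{h(i)}_{ij}+a_{h(i)}t_{ij}+b_{h(i)}t_{ji}\big)=0$$
for all real $t$. The linear form in the exponent determines the undirected edges of $\mathfrak s$. These edges and the terminal vertices determine $\mathfrak s$. Exponentials of distinct linear forms are independent, so every $c_{\mathfrak s}$ is zero. ∎

*Proof of Theorem 3.2.* Put $u=e_1-e_2$, $v=e_3-e_4$, $a(S)=u^\top Sv$ and $b(S)=v^\top Su$. Let $\Sigma$ be a finite set of atoms and heads that contains every symbol used in its members. Assume its atoms have depth at most $D$ and its scores have depth at most $D-1$. We prove the following by induction on $|\Sigma|$, where "$\ne$" refers to functions at length $n$.

- **(a)** A nonzero expression $f$ over $\Sigma$ of depth at most $D$ has nonzero value. If its local part is nonzero, then $f_1\ne f_2$.
- **(b)** Let $s$ be a nonzero score over $\Sigma$ of depth at most $D-1$. If $s\notin\mathcal G\otimes\mathcal L$, then $a(S)\ne0$. Otherwise $S_{11}\ne S_{12}$.

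Some member of $\Sigma$ is used by no other member. Removing it shows that the induction hypothesis covers all arguments and scores in $\Sigma$, together with their sums and differences.

**Step 1: Atoms are independent variables.** By (a) and permutation equivariance, all entries of the arguments of $\psi$ are nonconstant. Distinct atoms have arguments that differ, even up to sign, at each position.

Suppose $f_i=\pm f'_j$ with $i\ne j$. Exchanging $i$ with a third index shows that two entries of $f$ are equal, so $f$ is global. The same holds for $f'$. By Lemma A.1, the entries of the local atoms and the global atoms other than $\mathbf 1$ are therefore independent variables, also independent of the $y^{u_a}$.

**Step 2: Perturbing the scores.** Consider a polynomial identity among atom entries and attention weights. It is an identity of rational functions in these independent variables. So it persists when the atom entries are arbitrary and $y^\gamma$ is replaced by any character of $\Gamma$. In particular we may replace all score matrices simultaneously by
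$$S^h(X)+\sum_\nu t_\nu S^h(X_\nu),\qquad t_\nu\in\mathbb C,\quad \sum_\nu t_\nu=0 .$$
Let $\Pi,\Pi'$ be the transpositions $(1\,2)$ and $(3\,4)$. Every matrix $S$ satisfies
$$S-\Pi S\Pi-\Pi'S\Pi'+\Pi\Pi'S\Pi'\Pi=a(S)\,uv^\top+b(S)\,vu^\top .$$
Fix an input $X^\circ$, and put $a_h=a(S^h(X^\circ))$ and $b_h=b(S^h(X^\circ))$. Taking the $X_\nu$ to be permutations of $X^\circ$, we may use $S^h(X)+a_hT+b_hT^\top$ for any $T\in\mathcal T$.

Global heads have $a_h=b_h=0$ and are unchanged. By (b), for generic $X^\circ$ and $X$ the local heads satisfy the hypotheses of Lemma B.1.

**Step 3: Global heads are independent.** A global head has score $\mathbf 1c^{h\top}$ and identical rows $p^h$. We claim that the functions $p^h_1$ are linearly independent.

By (b), the numbers $\alpha_h=c^h_1-c^h_2$ are distinct at a generic $X^\circ$. Use $X=0$ and the differences produced by single transpositions of $X^\circ$. This allows us to replace $c^h$ by $\alpha_hte_1$, up to a multiple of $\mathbf 1$. Then
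$$p_1^h=\frac{e^{\alpha_ht}}{e^{\alpha_ht}+n-1}.$$
For $\alpha_h\ne0$ the poles have real part $\log(n-1)/\alpha_h$, and these numbers are distinct. For $\alpha_h=0$ the function is a nonzero constant. The claim follows, and by equivariance it holds for every entry of $p^h$.

**Step 4: Proof of (b).** Suppose the $\mathcal L\otimes\mathcal L$ part $\sum c_{mm'}\,m\otimes m'$ of $s$ is nonzero. Then
$$a(S)=\sum c_{mm'}(m_1-m_2)(m'_3-m'_4).$$
Choose a nonzero term with the largest total number of heads, which is at most $2D-2$. The coefficient of $m_1m_3'$ is $c_{mm'}$. Lemma B.1 shows that $a(S)\ne0$.

Now let $s\in\mathcal G\otimes\mathcal L$ and suppose $S_{11}=S_{12}$. Separate this identity by its degree in the local atom variables. In degree one, each global atom multiplies a sum $\sum c_{m'}(m'_1-m'_2)$. These coefficients vanish by Lemma B.1 with $k=1$. In degree two we have
$$\sum c_{hmm'}\sum_ip^h_i\,m_i(m_1'-m_2')=0 .$$
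For a longest pair $(m,m')$ with a nonzero coefficient, Lemma B.1 applied to $m_3m_1'$ gives $\sum_hc_{hmm'}p_3^h(X)=0$ for generic $X$. This contradicts Step 3. Hence $s=0$.

**Step 5: Proof of (a).** If the local part is nonzero, apply Lemma B.1 with $k=1$ and $R\le D$ to $f_1-f_2$. This is allowed because $n\ge D+5$.

If $f$ is global with value zero, the coefficients of its global atoms vanish by Step 1. What remains is $\sum c_{hm}\sum_ip_i^hm_i=0$. Lemma B.1 and Step 3 give $c_{hm}=0$.

Applying (a) to a difference of two expressions proves the theorem. ∎

## Appendix C. Proof of Theorem 5.1: Causal Attention

### C.1 The Induction

Fix $m\ge0$ and set $x_1=\dots=x_m=0$. The *level* of a function is the largest index of a token on which it depends; constants have level 0. An index $i>m$ is *regular* for an expression $f$ if $f_i$ has level $i$.

Let $H(\ell,B)$ be the statement that, for every $m$ and every expression $f\notin\mathbb R\mathbf 1$ of height at most $\ell$:

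- **(W)** $f_i$ is nonconstant for all $i\ge m+B$;
- **(E)** at most $B$ indices $i>m$ are irregular for $f$.

The statement $H(0,1)$ is clear. We assume $H(\ell-1,B)$ and prove $H(\ell,O(\ell^2B))$. Throughout, $O(\cdot)$ hides absolute constants, and $K=c\ell B$ for a sufficiently large absolute constant $c$. Every score and every argument of $\psi$ in an expression of height at most $\ell$ has height at most $\ell-1$.

**Lemma C.1 (Analytic Coefficients).** *Let $q^a$ be distinct local monomials of height at most $\ell-1$. Let $j\ge m$, and let $\alpha_a$ be analytic functions of level at most $j$, not all zero. Then $\sum\alpha_aq^a_i$ has level greater than $j$ for all $i\ge j+B$. It has level $i$ for all but $B$ indices $i>j$.*

*Proof.* Choose a partial derivative of least order that is nonzero at the origin on some $\alpha_a$. Apply it to the sum and set $x_1=\dots=x_j=0$. The result is entry $i$ of a nonzero real combination of the $q^a$. Apply (W) and (E) with $j$ in place of $m$. ∎

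Let $U=P[0]$ be the uniform head, so $U_{ij}=1/i$ for $j\le i$.

**Lemma C.2 (Uniform Heads).** *Let $p$ be a nonconstant polynomial of degree at most $\ell$ over a field of characteristic zero.*

*(a) Column $k$ of $p(U)$ is not constant on $\ell+1$ consecutive indices greater than $k$.*

*(b) Row $i$ of $p(U)$ does not vanish on $\ell$ consecutive indices less than $i$.*

*Proof.* Let $e=\deg p$, with leading coefficient $p_e$. The matrix $U^{-1}$ is lower bidiagonal and fixes $\mathbf 1$. Multiplying by it shortens a constant run in a column, or a zero run in a row, by at most one. At distance at least $e$ below the diagonal, $U^{1-e}p(U)$ agrees with $p_eU$. So a run as in (a) would make $p_e/j$ equal at two values of $j$. A run as in (b) would give $p_e/i=0$. ∎

Fix $f$ of height at most $\ell$ and a position $i\ge m+(\ell+2)K$. We apply Lemma A.1 to a program that computes $f_i$ together with a copy in which $x_i$ is set to zero. If $f_i$ has level less than $i$, it equals this copy. Let $r$ be the largest number of nonuniform heads in a word of $f$.

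### C.2 The Case $r=0$

Here $f=\text{const}+\sum_gp_g(U)g$, a sum over atoms. Call an index regular for $g$ if it is regular for the argument of $g$. Every index greater than $m$ is regular for a coordinate. By (W), distinct atoms give distinct variables at any common position $j\ge m+B$.

For (E), fix $g$ with $p_g\ne0$. Suppose $i$ is regular for $g$ and $p_g(1/i)\ne0$. Then the variable $g_i$ occurs in $f_i$ with a nonzero coefficient and does not occur in the copy. This leaves at most $B+\ell$ exceptions in the range considered.

For (W), the claim is immediate if every $p_g$ is constant. Otherwise let $\mathcal A$ be the set of atoms with nonconstant $p_g$. Call $(g,j)$ *good* if $g\in\mathcal A$, $m+B\le j\le i-B$, $j$ is regular for $g$, and $p_g(U)_{ij}\ne0$. By Lemma C.2(b) there are more than $B|\mathcal A|$ good pairs, and they give distinct variables.

Atoms outside $\mathcal A$ contribute only at position $i$, where their arguments have level greater than $i-B$ by Lemma C.1. A good variable can therefore be cancelled only by a pair $(g',j')$ with $g'\in\mathcal A$ and $j'>j$ irregular for $g'$. There are at most $B|\mathcal A|$ such pairs, and each cancels at most one good variable. So one good variable survives, and $f_i$ is nonconstant.

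### C.3 Denominators

Let $\Bbbk$ be the field generated over $\mathbb C$ by the coordinates and the atom variables. Let $\Gamma_\mu\subset\Gamma$ consist of the elements of level at most $\mu$. Put $\mathcal R=\Bbbk[\Gamma]$ and $\mathcal R_\mu=\Bbbk[\Gamma_\mu]$. The quotient $\Gamma/\Gamma_\mu$ is torsion-free, hence free.

Consider a nonzero score $s$ of height at most $\ell-1$ and any row $i'$. Write $s_j$ for its entries in that row. They coincide at $X=0$, so the attention weights are $y^{s_j}/Z$, where
$$Z=\sum_{j\le i'}y^{s_j}.$$

Write $s=\mathbf 1\otimes k^0+\sum_aq^a\otimes k^a$ with distinct local monomials $q^a$. Call $s$ *query-dependent* if some $k^a$ with $a\neq0$ is nonzero, and mark one such key. Otherwise call $s$ *key-only* and mark $k^0$. An index is regular for $s$ if it is regular for the marked key.

Fix $\mu\ge m$ with $i'\ge\mu+K/2$. By Lemma C.1, a function $u^0+\sum q^a_{i'}u^a$ whose coefficients have level at most $i'-B$ determines these coefficients. Call their largest level its *key level*. Call $j$ *controlled* if it is regular and $\mu<j\le i'-B$. At most $2B$ indices in $(\mu,i']$ are uncontrolled. We record three facts.

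**(F1)** *The controlled entries are linearly independent modulo the entries $s_j$ with $j\le\mu$ and the functions of level at most $\mu$.*

Indeed, a combination whose largest controlled index is $j$ has key level $j$. The same reasoning shows that $s_j-s_{j'}$ has level at least $j$ when $j'<j$ and $j$ is controlled.

**(F2)** *Any set $J$ of $2B+1$ controlled indices admits a homomorphism $\lambda:\Gamma/\Gamma_\mu\to\mathbb Z$ that vanishes on all $s_j$ with $j\notin J$ and is nonzero on some $s_j$.*

By (F1) the values on the controlled entries can be prescribed freely. The uncontrolled entries impose at most $2B$ linear conditions.

**(F3)** *Group the indices into classes according to $s_j$ modulo $\Gamma_\mu$. At most $2B+1$ classes are not singletons, and all but $O(B)$ indices in $(\mu,i']$ are singletons. For query-dependent $s$, each class contains at most $2B+1$ distinct monomials, and there are at least $i'-m-O(B)$ singletons. For key-only $s$, there are at most $i'-\mu+1$ classes.*

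For query-dependent $s$, a regular $j\le i'-B$ cannot share a class with a smaller index, by Lemma C.1. The entries with $j\le m$ all coincide. For key-only $s$, the indices $j\le\mu$ lie in one class, and a regular $j>\mu$ cannot share a class with a smaller index. The counts follow.

Now let $\mathfrak p\subset\mathcal R$ be a prime ideal generated by elements of $\mathcal R_\mu$. Let $F$ be the fraction field of the image of $\mathcal R_\mu$ in $\mathcal R/\mathfrak p$, and let $G=\Gamma/\Gamma_\mu$. After choosing a splitting of $\Gamma$, the ring $\mathcal R/\mathfrak p$ embeds in the Laurent polynomial ring $F[G]$.

We use that Newton polytopes add under multiplication. We also use a theorem of Schinzel (1985): over a field of characteristic zero, the numerator of $F_1(t_1)+F_2(t_2)+F_3(t_3)$ is irreducible whenever the $F_\nu$ are nonconstant rational functions.

**Lemma C.3 (One Row).** *(a) $Z$ is irreducible in $F[G]$. (b) If $\beta_j\in F$ and $Z$ divides $M=\sum_j\beta_jy^{s_j}$, then the $\beta_j$ with $\mu<j\le i'$ are all equal, with $O(B)$ exceptions.*

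*Proof.* Choose disjoint sets $J_1,J_2,J_3$ and homomorphisms $\lambda_1,\lambda_2,\lambda_3$ as in (F2).

(a) Substitute $y^\gamma\mapsto y^\gamma\prod_\nu t_\nu^{\lambda_\nu(\gamma)}$. Then $Z$ becomes a sum of three nonconstant Laurent polynomials in separate variables, over the fraction field of $F[G]$. By Schinzel's theorem, in any factorization of $Z$ one factor $Q$ is homogeneous for $(\lambda_1,\lambda_2,\lambda_3)$. So $Q$ divides every homogeneous component of $Z$.

One nonzero component is supported on $J_1$ and another on $J_2$. The Newton polytope of $Q$ is therefore parallel to the spans of both sets of entries. These spans meet only in zero, by (F1). Hence $Q$ is a unit.

(b) Let $\theta_\nu$ be the derivation $y^\gamma\mapsto\lambda_\nu(\gamma)y^\gamma$. Then $Z$ divides
$$\theta_1M\,\theta_2Z-\theta_2M\,\theta_1Z=\sum_{j\in J_1,\ j'\in J_2}\lambda_1(s_j)\lambda_2(s_{j'})(\beta_j-\beta_{j'})\,y^{s_j+s_{j'}} .$$
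This polynomial is $\lambda_3$-homogeneous and $Z$ is not, so it is zero. Fix $J_2$, $J_3$ and an index $j'$ with $\lambda_2(s_{j'})\ne0$. Every set $J_1$ of $2B+1$ other controlled indices then contains some $j$ with $\beta_j=\beta_{j'}$. ∎

**Lemma C.4 (Several Rows).** *Let $h_1,\dots,h_r$ be nonuniform heads of $f$. Let $i_t=i_1-(t-1)K$, where $m+(r+1)K\le i_1\le i$. Let $Z_t$ be the denominator of $h_t$ in row $i_t$, and put $\mathfrak p_t=(Z_t,\dots,Z_r)$. Then:*

1. *$\mathfrak p_t$ is prime;*
2. *it contains no nonzero polynomial with at most $K/2$ terms;*
3. *it contains the denominator of no head-row pair of $f$ other than $(h_t,i_t),\dots,(h_r,i_r)$.*

*Proof.* We induct downward from $\mathfrak p_{r+1}=0$. Take $\mathfrak p=\mathfrak p_{t+1}$, $\mu=i_t-K$ and $Z=Z_t$. Note that $\mu\ge m+K$.

(1) By Lemma C.3, $Z$ is irreducible in $F[G]$. A singleton class gives it a unit coefficient. By Gauss's lemma in McCoy's form, divisibility by $Z$ in $\mathcal R/\mathfrak p$ and in $F[G]$ agree. So $\mathfrak p_t$ is prime.

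(2) A nonzero polynomial with at most $K/2$ terms is nonzero in $F[G]$, by induction. Its Newton polytope has dimension less than $K/2$. The polytope of $Z$ has dimension at least $K-O(B)$, by (F1) and (F3). So $Z$ does not divide it.

(3) Let $Z'$ be the denominator of a score $s'$ in a row $i'$. Suppose that $Z'\notin\mathfrak p$ and that $Z$ divides $Z'$ in $F[G]$. Then $s'\ne0$.

Two singleton terms of $Z$ have a ratio of level at least $i_t-O(B)$, so $i'\ge i_t-O(B)$. Thus $Z'$ is also irreducible, and it is a unit multiple of $Z$. By symmetry, $|i'-i_t|=O(B)$.

By (F3), all but $O(B)$ singleton classes of $Z$ correspond to singleton classes of $Z'$. Comparing one such pair gives $\gamma\in\Gamma$ with $Z'-y^\gamma Z\in\mathfrak p$. Each component of this difference modulo $\Gamma_\mu$ lies in $\mathfrak p$. By (2) for $\mathfrak p$, each component with at most $K/2$ terms is zero. In particular,
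$$s'_{\pi(j)}=s_j+\gamma$$
for an injection $\pi$ defined on all but $O(B)$ indices in $(\mu,i_t]$, where $s$ is the score of $h_t$.

The scores cannot be of different types. The query-dependent one would have at least $i_t-m-O(B)$ singletons, and the key-only one at most $i_t-\mu+O(B)$ classes. If both are query-dependent, every component has $O(B)$ terms. Then $Z'=y^\gamma Z$ in $\mathcal R$, and setting all monomials to 1 gives $i'=i_t$. If both are key-only, their entries do not depend on the row. In either case, key levels in the two rows are measured in the same way.

Discard $O(B)$ more indices so that $j$ is controlled for $s$, and $\pi(j)$ is regular for $s'$ and at most $i'-B$. Comparing the key levels of differences gives
$$\max(j_1,j_2)=\max(\pi(j_1),\pi(j_2))$$
for all remaining $j_1\ne j_2$. Working down from the largest index, this forces $\pi(j)=j$ for all but the two smallest.

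So $K-O(B)$ entries of $s-s'$ coincide modulo constants. By (F1), this implies $s=s'$, and then $\gamma=0$. Finally, $Z'-Z\in\mathfrak p$ is a sum of $|i'-i_t|=O(B)$ monomials of one sign. By (2) it is zero, so $i'=i_t$. ∎

### C.4 The Case $r\ge1$

Choose a sequence $h_1,\dots,h_r$ of nonuniform heads that occurs in $f$. The corresponding part of $f$ is
$$\sum_{e,g}c_{e,g}\,U^{e_0}P^{h_1}U^{e_1}\cdots P^{h_r}U^{e_r}g .$$
Fix $e_1,\dots,e_r,g$ for which $p_0(z)=\sum_{e_0}c_{e,g}z^{e_0}$ is nonzero. By Lemma C.2(b), there is $i_1\in[i-\ell,i]$ with $p_0(U)_{i,i_1}\ne0$. Take $i_1=i$ whenever $p_0(1/i)\ne0$.

Apply Lemma C.4, and let $\mathcal O$ be the localization of $\mathcal R$ at $\mathfrak p_1$. It is a regular local ring with parameters $Z_1,\dots,Z_r$, and all other denominators are units in it.

Expand $f_i$ as a sum over walks, whose indices are nonincreasing. Each term contains at most $r$ nonuniform heads. The terms that contain every $Z_t$ sum to $\varrho/(Z_1\cdots Z_r)$, where
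$$\varrho=\sum_{e,g}c_{e,g}(U^{e_0})_{i,i_1}\prod_{t<r}\Big(\sum_jy^{s^t_j}(U^{e_t})_{j,i_{t+1}}\Big)\sum_jy^{s^r_j}(U^{e_r}g)_j$$
and $s^t_j$ are the scores of $h_t$ in row $i_t$.

We show that $\varrho\notin\mathfrak p_1$. Sum over $e_0$ first. By the choice of $i_1$, the resulting coefficients are not all zero. Now sum from the right.

For some $e_1,\dots,e_{r-1}$, the last factor becomes $\sum_jy^{s_j^r}u_j$. Here $u$ is a nonzero expression in $\mathcal L$ of height at most $\ell-1$, with entries in $\Bbbk$. By (E), all but $B$ of its entries beyond position $m$ have distinct levels. By Lemma C.3(b), this sum is not in $\mathfrak p_r$.

At step $t<r$ we obtain $\sum_jy^{s^t_j}\,p(U)_{j,i_{t+1}}$, where $p$ is a nonzero polynomial over the field $F$ of that step. If $p$ is constant, the sum is a unit in $F[G]$. Otherwise, divisibility by $Z_t$ would make the coefficients constant on $(i_{t+1},i_t]$ with $O(B)$ exceptions. Since $K=c\ell B$, they would be constant on $\ell+1$ consecutive indices, contrary to Lemma C.2(a). Hence $\varrho\notin\mathfrak p_1$.

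Expand $f_i$ as a Laurent series in $Z_1,\dots,Z_r$, using the completion of $\mathcal O$. A term that lacks some $Z_t$ in its denominator contributes nothing to the coefficient of $(Z_1\cdots Z_r)^{-1}$. That coefficient is therefore the nonzero residue class of $\varrho$. It follows that $Z_1$, which is prime in $\mathcal R$ by the argument for (1) with $\mathfrak p=0$, divides the reduced denominator of $f_i$. In particular $f_i$ is nonconstant, which proves (W).

For (E), we claim that for all but $O(B)$ rows $i$, two scores of $h_1$ in row $i$ differ by a function of level $i$. For a key-only head, use the entries $i$ and $1$ with $i$ regular. For a query-dependent head, fix a regular $j\in[m+2,m+B+2]$ and apply Lemma C.1 to the difference of the entries $j$ and $j-1$.

For such a row, if $p_0(1/i)\ne0$, then $Z_1$ divides no nonzero element of $\mathcal R_{i-1}$. So $f_i$ differs from its copy, which lies in the fraction field of $\mathcal R_{i-1}$. Including the initial positions, at most $(\ell+2)K+\ell+O(B)$ indices are irregular. This completes the induction.

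### C.5 Conclusion of the Proof

The recursion gives $H(2D,\Lambda(D))$ with $\Lambda(D)=O(1)^{2D}((2D)!)^2=(2D)^{O(D)}$. Part (a) is (W) with $m=0$. Part (b) follows by analyticity and the proof of Corollary 4.5 below.

For (c), consider $\prod_{j=1}^D(U-I/j)\,x^1$, which a $D$-block decoder computes. At length $L\le D$ the matrix $U$ has eigenvalues $1,1/2,\dots,1/L$, so this expression vanishes by the Cayley–Hamilton theorem. At position $D+1$, the coefficient of $x^1_{D+1}$ is nonzero. ∎

## Appendix D. Proofs for Section 4

*Proof of Theorem 4.3.* The difference $f-f^*$ is analytic, so it vanishes on all of $\mathbb R^{L^*\times d}$. By Theorem 3.2 its normal form is zero. The normal form is valid at every length. ∎

*Proof of Theorem 4.4.* The expression $f_n$ of Section 3 is computed by $2n-1\le D$ attention layers, keeping $x$ and all intermediate words as features. It vanishes at lengths up to $n$. By Theorem 3.2 it is nonzero at length $4n+2$.

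For linear attention, let $d=3^{D-1}$. With query $\mathbf 1$, key $x^a$ and value $x^b$, the first layer computes $(X^\top X)_{ab}$ at every position. Each later layer can multiply three such position-independent features, with an extra factor $L$. So $D$ layers compute a power of $L$ times $\det(X^\top X)$. This is zero for $L<d$ and generically nonzero for $L\ge d$. ∎

*Proof of Corollary 4.5.* (a) Let $\Theta\subset\mathbb R^{2p}$ be the open set of pairs that define different functions at length $L^*$. We claim that, almost surely, the pairs in $\Theta$ agreeing on the first $b$ examples are covered by countably many connected analytic submanifolds of $\Theta$ of dimension at most $2p-b$.

For the inductive step, choose a point on each manifold. The next example almost surely distinguishes all the chosen pairs. Its squared error is then a nonzero analytic function on each manifold. The zero set of such a function is covered by countably many analytic submanifolds of smaller dimension. After $2p+1$ examples no pair remains, and Theorem 4.3 gives (a).

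(b) Let $\mathcal Z$ be the zero set of the analytic function $\mathcal E$. The inequality of Łojasiewicz (1959) states that on each compact set, $\mathrm{dist}(\cdot,\mathcal Z)\le c'\mathcal E^\alpha$ for some $c',\alpha>0$. The nearest points of $\mathcal Z$ stay in a bounded set because $0\in\mathcal Z$. By (a), each of them is a pair that agrees at all lengths.

It remains to see that $f_\theta(X)$ is Lipschitz in $\theta$, uniformly in $L$, for bounded parameters and tokens. This follows layer by layer. Attention takes convex combinations, so features and scores are bounded independently of $L$. The softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$ in every dimension, and GELU is Lipschitz. ∎

*Proof of Proposition 4.6.* (a) Let $k=n+1$. The first block computes $k$ hat functions of a scalar token, with disjoint supports and maximum 1. The second block averages them to obtain $\nu_1,\dots,\nu_k$ and outputs
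$$\sum_{A\subseteq\{1,\dots,k\}}(-1)^{k-|A|}\,\mathrm{ReLU}\Big(\sum_{a\in A}\nu_a-1+\frac1{2k}\Big).$$
At lengths up to $n$ some $\nu_a$ is zero, and the terms cancel in pairs. At length $k$, with one token at each peak, the output is $1/(2k)$.

(b) Uniform attention computes the fraction $\nu$ of ones. By Lemma A.1, the functions $\mathrm{GELU}(\nu+b)$ for distinct $b$ are linearly independent. So some nonzero combination of them vanishes at the finitely many fractions in $[0,1]$ with denominator at most $n$. Being analytic and nonzero, it is nonzero at some rational number in $[0,1]$. ∎
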